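# Safe Macro Actions and the Covering Spaces of a Joint Action Observation

Claude

*Autonomous unpublished manuscript*

**Background:** When agents act concurrently, an observer may be unable to tell which of them caused an effect. The MA-SAM⁺ algorithm of Mordoch et al. (2026) stays safe by grouping such actions into Lifted Macro Actions (LMAs).

**Objectives:** We ask which LMAs a learner needs in order to be *complete*, that is, to solve every problem that safe LMAs can solve.

**Methods:** We associate a simplicial complex with an observed joint action and show that its finite coverings yield safe LMAs. In a family of domains that realizes every finitely presented group, there are no other safe joint actions.

**Results:** Given one observation, it is undecidable whether the output of MA-SAM⁺ is complete or no finite set of LMAs is. For $k$ agents, the worst-case number of LMAs needed in a fixed domain is $k^{\Theta(k)}$. In one fixed domain, the number of agents that LMAs need to reach a goal has no computable bound, although linearly many agents suffice for a guaranteed plan. In contrast, we give a polynomial-time learner that uses no LMAs and enables solving every problem for which the observations guarantee a plan.

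**Conclusions:** No algorithm for generating LMAs is complete for teams of all sizes. Tracking ambiguous effects along a plan removes this limitation.

## 1 Introduction

Warehouses, delivery fleets and web services run the same kinds of actions with teams of many sizes. A *lifted* action model suits such systems, since it can be learned from a small team and used to plan for a large one. When failures are costly, the model should also be *safe*: its predictions must hold in the real environment.

Mordoch et al. (2026) introduced safe learning from concurrent actions. Their MA-SAM algorithm discards actions whose effects remain ambiguous. Their MA-SAM⁺ algorithm recovers some of these actions by bundling them into LMAs whose combined effect is certain. It creates at most one LMA for each set of lifted actions. Its LMAs were shown to be safe, but whether they are enough was not considered. **We ask which LMAs are needed to solve all the problems that safe LMAs can solve, and whether a learner can find them.**

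The answer comes from topology. A joint action is safe if it looks like an observed one from the viewpoint of each fluent. A covering space of an observation has this property, though it may involve many more agents (Theorem 4.2). In a family that we call *link domains*, the smallest complete model has exactly one LMA per conjugacy class of finite-index subgroups of the observation's fundamental group (Theorem 4.7).

This correspondence limits every LMA-based learner. Completeness is undecidable (Theorem 5.3). Solving even half of the problems drawn from a distribution can require factorially many LMAs (Theorem 5.5). The required team can be uncomputably large (Theorem 5.6).

Finally, we present SAM with Clause Tracking (CT-SAM). It runs in polynomial time, whereas MA-SAM⁺ takes exponential time in the worst case. On every training set, it enables solving every problem that any learner with a safety guarantee can solve (Theorem 6.2).

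## 2 Background and Related Work

A *domain* specifies types, lifted fluents and lifted actions. Agents are objects, and the first argument of a grounded action is its *actor*. A *joint action* is a set of grounded actions with distinct actors. A *state* assigns 0 or 1 to each grounded fluent, and the *blank* state assigns 0 to all of them. A *problem* consists of finitely many objects, an initial state $I$, and a conjunction of literals $G$.

A grounded fluent $f$ is *relevant* to a grounded action $a$ if $objects(f)\subseteq objects(a)$. A *slot* is a lifted action together with a fluent bound to its parameters. The arguments of a grounded action are distinct, so a fluent $f$ relevant to $a$ determines one slot, $slot(a,f)$. An *action model* $M$ gives each slot $z$ values $pre_M(z),\mathit{eff}_M(z)\in\{0,1,*\}$, where $*$ means no precondition or no effect.

**Definition 2.1 (Valid Triplet).** The *view* of a triplet $\langle s,\hat a,s'\rangle$ at $f$ is $(s(f),Z,s'(f))$. Here $Z$ is the multiset of slots $slot(a,f)$ over the actions $a\in\hat a$ to which $f$ is relevant. The triplet is *valid* in $M$ if each of its views $(b,Z,b')$ satisfies:

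- **(V1)** $pre_M(z)\in\{*,b\}$ and $\mathit{eff}_M(z)\in\{*,b'\}$ for all $z\in Z$.
- **(V2)** If $b\ne b'$, then $\mathit{eff}_M(z)=b'$ for some $z\in Z$.
- **(V3)** If $b\ne b'$, then $Z$ has no two members of which one has a precondition and the other an effect. Two copies of a slot count as two members.

This restates, fluent by fluent, the semantics of well-defined joint actions used by Mordoch et al. (2026). Condition (V3) says that no action contradicts another's precondition.

**Example 2.2.** An online store has the action (*refer* ?x ?y) and the fluents (*referred* ?x ?y) and (*coupon* ?x). From the blank state, three customers concurrently refer one another in a ring. The three referrals are recorded, and everyone receives a coupon. We cannot tell whether the coupon goes to the referrer or to the person referred. Still, in a ring of six, everyone must receive one. No nonempty proper part of that ring has a predictable outcome, since it contains a customer who refers without being referred.

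### 2.1 Action Model Learning

Safe action model learning was introduced by Stern and Juba (2017) and extended to lifted domains by Juba et al. (2021). For a single agent, Aineto and Scala (2024) showed that one ordinary action model captures exactly the transitions shared by all consistent models. Completeness therefore costs nothing in that setting. Zhuo et al. (2011) learn multi-agent models from sequential traces. The closest work is that of Mordoch et al. (2026), whose exponential lower bound concerns the number of trajectories. Our lower bounds concern the representation, and they already apply after one observation.

Weber and Bryce (2011) and Nguyen et al. (2013) study plans that are robust to an incomplete model. The latter compile this task to conformant probabilistic planning. CT-SAM borrows knowledge fluents and inference actions from the conformant planning translations of Palacios and Geffner (2009). Our contribution there is a polynomial lifted translation that is exact for the uncertainty left by joint actions.

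### 2.2 Covering Spaces

Angluin (1980) used graph coverings to describe networks that processors cannot distinguish locally. We apply that idea to the information available to a learner.

All simplicial complexes below are finite. A *covering* of $K$ is a complex $L$ with a simplicial map $p:L\to K$ that is injective on each simplex and has the following property. For every vertex $y$ of $L$ and simplex $\sigma\ni p(y)$, exactly one simplex of $L$ contains $y$ and maps onto $\sigma$. This simplex is the *lift* of $\sigma$ through $y$.

If $K$ is connected, all its vertices have the same number of preimages, called the *degree*. Isomorphism classes of connected coverings of degree $n$ correspond bijectively to conjugacy classes of index-$n$ subgroups of $\pi_1(K)$ (Hatcher 2002, Section 1.3). We also use three published results.

- **Fact 1** (Bridson and Wilton 2015, Theorem A). No algorithm decides whether a finitely presented group has a proper subgroup of finite index.
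- **Fact 2** (Slobodskoi 1981; see Bridson and Wilton 2015, Theorem 2.1). There is a finitely presented group for which no algorithm decides whether a given word is trivial in every finite quotient.
- **Fact 3** (Kuperberg and Samperton 2018, Corollary 1.3). It is NP-complete to decide whether a triangulated homology 3-sphere has a connected covering of degree 5, even given that it has none of degree 2, 3 or 4.

## 3 Problem Definition

The learner receives a domain and a finite set $\mathcal T$ of triplets that are valid in an unknown model $M^*$. A model is *consistent* if every triplet of $\mathcal T$ is valid in it. Any consistent model could be $M^*$, which motivates the following definition.

**Definition 3.1 (Safety and Robustness).** A triplet is *safe* if it is valid in every consistent model. A plan is *robust* if, in every consistent model, it yields a sequence of valid triplets from $I$ to a goal state.

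A sequence of safe triplets that reaches the goal is a robust plan. In a general robust plan, the intermediate states may depend on the model.

An *LMA* consists of typed parameters, a joint action over them, and conjunctive preconditions and effects over them. We allow it to contain several copies of a lifted action. Grounding an LMA in a state that satisfies its preconditions gives a triplet, called an *application*. The LMA is *safe* if all its applications are. A *macro model* is a set of safe LMAs, where a single-agent action counts as an LMA with one action.

**Definition 3.2 (Completeness).** A macro model is *complete for $k$ agents* if it enables solving every problem with at most $k$ agents that some macro model enables solving. It is *complete* if this holds for all $k$.

Every safe triplet is an application of a safe LMA, its *pattern*. To form the pattern, turn the objects of the joint action into parameters. Take the initial values of all relevant fluents as preconditions, and take the changes as effects. Every application has the views of the original triplet, apart from views $(b,\emptyset,b)$, which satisfy (V1)–(V3) in every model. Thus, a complete model solves exactly the problems that sequences of safe triplets solve.

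**Assumptions.** As in Mordoch et al. (2026), actions are deterministic, observations are complete, and bindings are injective. The last assumption also applies to LMAs. All groundings of a lifted action share its preconditions and effects, and the number of agents may vary between problems. For simplicity, there are no constants or subtypes.

**Observation 1.** *Let $\langle s,\hat a,s'\rangle$ be valid in $M$. Any sequence of distinct actions from $\hat a$ is executable from $s$ in $M$. If it includes all actions of $\hat a$ to which $f$ is relevant, it leaves $f$ with value $s'(f)$.*

*Proof.* By (V1), every precondition on $f$ asks for $s(f)$ and every effect on $f$ writes $s'(f)$. If these values differ and an action has a precondition on $f$, then by (V3) no other action writes $f$. So all preconditions hold. The last claim follows from (V2). □

In particular, a problem with a robust plan has a robust sequential plan.

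## 4 Macro Actions from Coverings

**Definition 4.1 (Complex of a Triplet).** For $t=\langle s,\hat a,s'\rangle$, the vertices of $K(t)$ are the actions in $\hat a$ and the objects they mention. Its *generating simplices* are the sets $\{a,o\}$ with $o\in objects(a)$, and the sets $\{a\}\cup objects(f)$ with $f$ relevant to $a$. Its simplices are their nonempty subsets.

A covering $p:L\to K(t)$ defines a triplet $t^L$ as follows.

- Each vertex above an object becomes an object of the same type.
- A vertex $c$ above an action $a$ has exactly one neighbor above each argument of $a$. Substituting these neighbors into $a$ gives a grounded action, also denoted $c$.
- A fluent $f$ relevant to one of these actions goes from $s(p(f))$ to $s'(p(f))$. All other fluents stay 0.

We denote the pattern of $t^L$ by $\mathcal A_L$.

The lift through $c$ of a generating simplex consists of $c$ and neighbors of $c$. It is therefore the corresponding generating simplex of $K(t^L)$. Every simplex of $L$ is a face of such a lift, so $K(t^L)=L$.

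**Theorem 4.2.** *Let $t\in\mathcal T$ change no fluent of arity zero. For every covering $L$ of $K(t)$, the LMA $\mathcal A_L$ is safe.*

*Proof.* Suppose that $c$ and $c'$ have the same actor $y$. Then $p(c)$ and $p(c')$ have the same actor, so they are equal. The edges $\{c,y\}$ and $\{c',y\}$ lift the same edge through $y$, so $c=c'$. Thus, the actions of $t^L$ form a joint action.

Let $f$ be relevant to $c$, let $\tau=objects(f)$ be nonempty, and fix $y\in\tau$. Then $p(f)$ is relevant to $p(c)$ with the same slot, and $\tau$ is the lift of $p(\tau)$ through $y$.

Now let $a$ be any action of $t$ to which $p(f)$ is relevant. By uniqueness of lifts, the lift of $\{a\}\cup p(\tau)$ through $y$ has $\tau$ as a face. Hence it equals $\{c'\}\cup\tau$ for some $c'$ above $a$, and $f$ is relevant to $c'$. No other vertex above $a$ is adjacent to $y$. Therefore, the view of $t^L$ at $f$ equals the view of $t$ at $p(f)$.

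A fluent of arity zero is unchanged and involves only slots that it involves in $t$, so (V1) is inherited. All remaining views are $(0,\emptyset,0)$. Thus, $t^L$ is valid in every model in which $t$ is valid. □

In Example 2.2, $K(t)$ is homotopy equivalent to a circle. Its connected coverings are the rings of $3n$ customers.

### 4.1 Link Domains

We next construct domains in which the converse holds. Let $X=(V,E)$ be a connected simple graph with $|V|\ge2$. Its *cells* are its vertices, viewed as singletons, and its edges. Let $N[v]$ consist of $v$ and its neighbors. For a cell $\sigma$, let $R(\sigma)=\{u:\sigma\subseteq N[u]\}$. This set contains $\sigma$ and has at least two elements.

**Definition 4.3 (Link Domain).** The *link domain* of $X$ has a type for each vertex. For each cell $\sigma$, it has a lifted fluent $P_\sigma$ with one parameter of each type in $\sigma$. For each vertex $v$, it has a lifted action $\alpha_v$ with one parameter of each type in $N[v]$, where the actor has type $v$. The triplet $t_X$ has one object of each type. In it, every object performs its only possible action, and every fluent changes from 0 to 1.

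All objects in this domain are agents. Informally, each agent links up with its neighbors, and we do not know which participant records each fact. Unless stated otherwise, the training set of a link domain is $\{t_X\}$.

For each cell $\sigma$, choose some $r(\sigma)\in R(\sigma)$. Let $M_r$ give $\alpha_{r(\sigma)}$ the precondition $\neg P_\sigma$ and the effect $P_\sigma$, with no other preconditions or effects. Every $M_r$ is consistent.

**Theorem 4.4.** *In a link domain, a triplet with a nonempty joint action is safe iff it is an application of $\mathcal A_L$ for a covering $L$ of $K(t_X)$.*

*Proof.* One direction is Theorem 4.2. For the other, let $t=\langle s,\hat a,s'\rangle$ be safe. We first establish the following claim.

$(\ast)$ *If a grounding $f$ of $P_\sigma$ is relevant to an action in $\hat a$, then $s(f)=0$ and $s'(f)=1$. Moreover, for every $w\in R(\sigma)$, it is relevant to a grounding of $\alpha_w$ in $\hat a$.*

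Suppose that $f$ is relevant to a grounding of $\alpha_u$. Condition (V1), in a model with $r(\sigma)=u$, gives the first part. Condition (V2), in a model with $r(\sigma)=w$, then gives the second.

Let $y$ be an object of type $v$ mentioned in $\hat a$, and let $u\in N[v]$. We claim that exactly one grounding of $\alpha_u$ in $\hat a$ mentions $y$. Existence is $(\ast)$ for $P_v(y)$. For $u=v$, uniqueness holds because $y$ is the actor. For $u\ne v$, let $x$ be the actor of such a grounding. By $(\ast)$, the fluent $P_{uv}(x,y)$ is relevant to a grounding of $\alpha_v$, which must be the action of $y$. So $x$ is the type-$u$ argument of that action. This determines $x$, and hence its action.

Map each object of $K(t)$ to the object of its type in $t_X$. Map each grounding of $\alpha_u$ to the grounding $a_u$ in $t_X$. This map is simplicial and injective on simplices. Identifying the objects of $t_X$ with $V$, the simplices of $K(t_X)$ with more than one vertex are of two kinds.

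1. *Sets $\{a_u\}\cup\sigma$ with $u\in R(\sigma)$.* A lift consists of a grounding of $\alpha_u$ and its arguments with types in $\sigma$. There is exactly one through each such action. By the previous paragraph, there is exactly one through each object with a type in $\sigma$.
2. *Edges $\{v,w\}$ of $X$.* For $y$ of type $v$ and $x$ of type $w$, the pair $\{y,x\}$ is a simplex iff $P_{vw}(y,x)$ is relevant to some action. By $(\ast)$, this holds iff $x$ is the type-$w$ argument of the action of $y$. So there is exactly one lift through $y$.

Hence $L=K(t)$ is a covering. Relevant fluents change from 0 to 1 by $(\ast)$, and the others are unchanged by (V2). So $t$ is an application of $\mathcal A_L$. □

### 4.2 The Smallest Complete Model

A safe LMA could be unnecessary if a sequence of other LMAs achieves the same result. We now rule this out. For a connected covering $L$, let $\Pi_L$ be the problem on the objects of $t^L$ with a blank initial state. Its goal consists of the fluents that $t^L$ makes true.

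**Lemma 4.5.** *Consider a sequence of safe triplets with nonempty joint actions that starts from the blank state of a link domain.*

1. *Its steps mention disjoint sets of objects, and together they form one application of $\mathcal A_{L'}$ for a covering $L'$.*
2. *If it solves $\Pi_L$, it consists of the single step $t^L$.*

*Proof.* By $(\ast)$, a step that mentions an object $y$ of type $v$ changes $P_v(y)$ from 0 to 1. No step changes a fluent back, so the steps are disjoint. A disjoint union of coverings is a covering, which proves (1).

For (2), let $y$ have type $v$, and let $w$ be a neighbor of $v$. The goal contains $P_{vw}(y,x)$, where $x$ is the type-$w$ argument of the action of $y$ in $t^L$. By (V2) and $(\ast)$, this fluent is relevant to the one action that $y$ performs. So every agent performs its action from $t^L$. Since $L$ is connected and the steps are disjoint, there is only one step. □

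Let $H_X$ be the fundamental group of the clique complex of $X$, whose simplices are the cliques of $X$.

**Lemma 4.6.** *$K(t_X)$ is connected, and $\pi_1(K(t_X))\cong H_X$.*

*Proof.* The complex $K(t_X)$ is $X$ with a cone attached to each induced subgraph $X[N[v]]$. These subgraphs are connected. By van Kampen's theorem, attaching the cones quotients $\pi_1(X)$ by the normal closure of their loops. The edges at $v$ form a spanning tree of $X[N[v]]$, so its loops are generated by the triangles through $v$. Every triangle of $X$ occurs in this way. The quotient of $\pi_1(X)$ by all triangles is $H_X$. □

Let $c_n(H)$ be the number of conjugacy classes of index-$n$ subgroups of $H$.

**Theorem 4.7.** *In the link domain of $X$, the minimum number of LMAs in a macro model that is complete for $k$ agents is*
$$\sum_{1\le n\le k/|V|}c_n(H_X).$$

*Proof.* By Lemma 4.6, the sum counts the isomorphism classes of connected coverings with at most $k$ agents. Take $\mathcal A_L$ for one $L$ in each class. By Theorem 4.4, every safe step comes from a covering. Its components involve disjoint objects, so they can be applied one after another. This model is therefore complete for $k$ agents.

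Conversely, a complete model must solve each of the corresponding problems $\Pi_L$. By Lemma 4.5, it contains an LMA with application $t^L$. The joint actions in two applications of one LMA differ by a renaming of objects, so their coverings are isomorphic. Thus, different classes need different LMAs. □

## 5 Limits of Learning with Macro Actions

### 5.1 Completeness

We first determine what MA-SAM⁺ learns in a link domain.

**Lemma 5.1.** *On input $\{t_X\}$, the only action returned by MA-SAM⁺ with satisfiable preconditions is the pattern of $t_X$. Its output is therefore complete for $k$ agents iff $H_X$ has no proper subgroup of index at most $k/|V|$.*

*Proof.* We follow Algorithms 1–3 of Mordoch et al. (2026). For each $\sigma$, MA-SAM keeps $\neg P_\sigma$ as a precondition of every $\alpha_u$ with $u\in R(\sigma)$. It also records a clause stating that one of these actions adds $P_\sigma$. None of these clauses is a unit, so no single action is returned. The candidate LMAs correspond to unions $A$ of the sets $R(\sigma)$.

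If $A\ne V$, some edge $\{u,v\}$ has $u\in A$ and $v\notin A$. The clause for $P_{uv}$ then mentions actions both inside and outside the LMA. So $P_{uv}$ is added to its preconditions, which already contain $\neg P_{uv}$.

If $A=V$, the clause for $P_v$ binds all parameters of type $v$ together, and every $P_\sigma$ becomes an effect. This is the pattern of $t_X$, which corresponds to the covering of degree one. The last claim follows from the proof of Theorem 4.7. □

The next lemma is a bounded-degree form of the standard presentation complex.

**Lemma 5.2.** *There are a constant $d$ and an algorithm that, given a finite presentation of a group $H$, returns a connected graph $X$ with $H_X\cong H$ and $|N[v]|\le d$ for all $v$.*

*Proof.* By adding generators, we may assume that there are $n\ge1$ generators and $m$ relators, each of length between 1 and 3. Let $B$ be a path on $n$ vertices with an unfilled 3-cycle attached at each vertex. Its fundamental group is free of rank $n$. Represent generator $i$ by the walk from the first vertex to the $i$th cycle, around it, and back. Each relator is then a cyclic walk that visits every vertex at most six times.

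Triangulate $B\times[0,m]$ by cutting at the integer levels and adding a diagonal to each square. Let $w_1,\dots,w_h$ be the walk of relator $j$ in $B\times\{j\}$. Add new vertices $q_1,\dots,q_h$ and the triangles $\{w_i,w_{i+1},q_i\}$ and $\{w_{i+1},q_i,q_{i+1}\}$, with indices modulo $h$. Fill the polygon $q_1\cdots q_h$ with a zigzag triangulation. Since $h\ge3$ and $w_i\ne w_{i+1}$, this attaches a disc along the walk.

The resulting complex has fundamental group $H$. Different relators use different levels, so the number of simplices at a vertex is bounded by an absolute constant. Let $X$ be the graph of the barycentric subdivision. It has bounded degree, and a barycentric subdivision is the clique complex of its graph. □

**Theorem 5.3.** *Consider inputs consisting of one observed triplet in a domain whose fluents have arity at most 2 and whose actions have arity at most $d$. No algorithm distinguishes between the following cases, even given that one of them holds:*

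1. *The output of MA-SAM⁺ is complete.*
2. *No finite macro model is complete.*

*Proof.* Given a presentation of $H$, apply Lemma 5.2 to the free product $H*H$ and form $t_X$.

Suppose that $H$ has no proper subgroup of finite index. Then every homomorphism from $H$ to a finite group is trivial, and the same holds for $H*H$. So $H*H$ has no proper subgroup of finite index, and Lemma 5.1 gives case (1).

Otherwise, $H$ has a nontrivial finite quotient $Q$, and $H*H$ maps onto $Q*Q$. By the Kurosh subgroup theorem, the kernel of $Q*Q\to Q\times Q$ is a nontrivial free group. This kernel has finite index and maps onto $\mathbb Z$. Hence $H*H$ has subgroups of arbitrarily large finite index, and Theorem 4.7 gives case (2).

An algorithm distinguishing the cases would contradict Fact 1. □

Bounding the team makes the question decidable, but it remains hard.

**Corollary 5.4.** *Given one observation with $k$ agents, it is NP-hard to decide whether the output of MA-SAM⁺ is incomplete for $5k$ agents.*

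*Proof.* Given a triangulation as in Fact 3, let $X$ be the graph of its barycentric subdivision. The link domain and $t_X$ can be built in polynomial time. By Lemma 5.1, the output is incomplete for $5|V|$ agents iff a connected covering of degree 5 exists. □

### 5.2 Model Size

One may hope that few LMAs suffice to solve most of the problems drawn from the training distribution. This fails even when the training and test teams have the same size.

**Theorem 5.5.** *In every fixed domain and for every training set, $k^{O(k)}$ LMAs suffice for completeness for $k\ge2$ agents.*

*Conversely, there is a fixed domain with five lifted actions that has the following property. For every $k=5n$, there is a distribution over $k$-agent problems and their trajectories such that, for every nonempty sample, a macro model that solves a random problem with probability at least $1-\epsilon$ has at least $(1-\epsilon)(n-1)!$ LMAs.*

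*Proof.* For the upper bound, take the patterns of all safe triplets with at most $k$ actions. Such a pattern is determined by its lifted actions, the equalities among its $O(k)$ arguments, and the values of $O(k)$ fluents. There are $k^{O(k)}$ possibilities.

For the lower bound, let $X$ be the complete bipartite graph $K_{2,3}$. It has five vertices, six edges and no triangles, so $H_X$ is free of rank two. Connected coverings of degree $n$ correspond to transitive pairs of permutations of $n$ points, up to simultaneous conjugation. Fix the first permutation to be an $n$-cycle. There are $n!$ choices for the second, and the centralizer of the cycle has order $n$. Hence $c_n(H_X)\ge(n-1)!$.

Draw $L$ uniformly from representatives of these classes, and use the problem $\Pi_L$ with trajectory $t^L$. By the proof of Theorem 4.2, $t^L$ and $t_X$ have the same views, apart from $(0,\emptyset,0)$. So every nonempty sample has the same consistent models as $\{t_X\}$. As in Theorem 4.7, each solved problem requires its own LMA. □

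### 5.3 Team Size

A macro model may need agents that the goal does not mention, simply to complete a covering. Let $G$ be a set of grounded fluents. Define $team(G)$ as the least number of agents in a problem with a blank initial state and goal $G$ that some macro model enables solving. It is infinite if there is no such problem.

**Theorem 5.6.** *There is a fixed domain with one fixed observation for which the following hold.*

1. *It is undecidable whether $team(G)$ is finite, and its finite values are not bounded by any computable function of $|G|$.*
2. *Whenever $team(G)$ is finite, a robust plan achieves $G$ from the blank state with at most $d^2|G|$ agents.*

*Proof.* Apply Lemma 5.2 to the group in Fact 2. For each generator, fix a closed walk in $X$ that represents it, with a common base vertex. A word $w$ then gives a closed walk $v_0,\dots,v_m$. The word is nontrivial in some finite quotient iff it lies outside some subgroup of finite index. This holds iff the walk has a lift with distinct endpoints in some covering of $K(t_X)$.

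Up to renaming, there are finitely many sequences of objects $y_0,\dots,y_m$ with $y_i$ of type $v_i$ and $y_0\ne y_m$. For each, form the goal
$$G=\{P_{v_{i-1}v_i}(y_{i-1},y_i):1\le i\le m\}.$$
By Theorem 4.4 and Lemma 4.5, $team(G)$ is finite iff the sequence occurs as a lift of the walk in some covering. So $w$ is nontrivial in a finite quotient iff one of these goals has a finite team. Fact 2 gives undecidability. A computable bound would let us decide finiteness by exhaustive search. This proves (1).

For (2), Lemma 4.5 gives a single safe step that achieves $G$. Keep only the actions to which a goal fluent is relevant. A grounding of $P_\sigma$ is relevant to $|R(\sigma)|\le d$ actions, and each mentions at most $d$ agents. By Observation 1, executing these actions in any order is a robust plan. □

## 6 SAM with Clause Tracking (CT-SAM)

An LMA must resolve all of its ambiguous effects within one step. CT-SAM instead lets a fluent remain uncertain until a precondition or the goal depends on it.

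We first discard unobserved lifted actions. If such an action has a slot, we can change its precondition without affecting consistency, and so make its first use in a plan fail. If it has no slot, it does nothing. Robust plans therefore do not need these actions.

**Learning Constraints.** For $b\in\{0,1\}$, let $Pre_b$ contain the slots that occur only in observed views starting with $b$. Let $\mathit{Eff}_b$ contain those that occur only in observed views ending with $b$. Every remaining slot occurs in some view, so $Pre_0\cap Pre_1=\mathit{Eff}_0\cap\mathit{Eff}_1=\emptyset$.

Each observed view $(1-b,Z,b)$ at a grounding of a lifted fluent $\ell$ gives a *$b$-clause* of $\ell$, namely the set $Z\cap\mathit{Eff}_b$. Any two members of such a $Z$ are said to *meet*. In particular, a slot meets itself if it occurs twice in $Z$. By Definition 2.1, $M$ is consistent iff:

- **(C1)** $pre_M(z)=b$ implies $z\in Pre_b$, and $\mathit{eff}_M(z)=b$ implies $z\in\mathit{Eff}_b$.
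- **(C2)** Every $b$-clause contains a slot with effect $b$.
- **(C3)** If $z$ meets $y$, then $pre_M(z)=*$ or $\mathit{eff}_M(y)=*$.

The first two conditions are the rules of MA-SAM. The third records that the observed joint actions were well-defined.

**Learning Tests.** A *test* asks whether a grounding of $\ell$ has value $b$. It has a set of *threats*, which are the slots that may undo this value.

- The *goal test* $(\ell,b)$ has as threats all slots of $\ell$ in $\mathit{Eff}_{1-b}$.
- For a slot $z\in Pre_b$ of $\ell$, the threats of $(z,b)$ are the slots of $\ell$ in $\mathit{Eff}_{1-b}$ that $z$ does not meet. We call $(z,b)$ a *precondition test* if its threats intersect every $(1-b)$-clause of $\ell$.

Given a sequence of actions, the *history* of a grounding $f$ of $\ell$ lists $slot(a,f)$ for the actions $a$ to which $f$ is relevant. For a given test, let $U$ be the set of slots after the last threat in the history, or all its slots if there is no threat. The test is *passed* at $f$ if either of the following holds:

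- The history contains no threat and $I(f)=b$.
- $U$ contains a $b$-clause of $\ell$ as a subset.

Algorithm 1 builds a lifted STRIPS model that maintains this information. Its fluents $Ok_\rho$ and $Seen_{\rho,y}$ have the parameters of the fluent that $\rho$ tests.

```
Algorithm 1 CT-SAM
 1: Input: a domain and triplets T
 2: Compute the clauses, tests and threats
 3: for every observed lifted action α do
 4:   Create a copy of α with no preconditions or effects
 5:   for every slot y = (α, ℓ(x)) and test ρ on ℓ with value b do
 6:     if ρ = (y, b) then add the precondition Ok[ρ](x)
 7:     if y ∈ Eff_b then add the effect Seen[ρ,y](x)
 8:     if y is a threat of ρ then add effects deleting Ok[ρ](x)
          and Seen[ρ,y'](x) for all y'
 9: for every test ρ on ℓ with value b, and b-clause C of ℓ do
10:   Create an inference action with preconditions
        Seen[ρ,y](x) for all y ∈ C, and effect Ok[ρ](x)
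11: return the copies and the inference actions
```

A problem is translated as follows. For a test $\rho$ on $\ell$ with value $b$, the fluent $Ok_\rho(\bar o)$ is initially true iff $I(\ell(\bar o))=b$. All $Seen$ fluents are initially false. A goal literal $\ell(\bar o)=b$ becomes $Ok_{(\ell,b)}(\bar o)$. Inference actions may have repeated arguments, and they are removed from a plan before it is executed.

In Example 2.2, the six referrals can now be planned one at a time. The model infers that a customer has a coupon once that customer has played both roles.

### 6.1 Theoretical Analysis

#### 6.1.1 Safety and Completeness

**Lemma 6.1.** *A sequential plan is robust iff both of the following hold:*

1. *Before each action $a$, for every $f$ relevant to $a$, every precondition test of the form $(slot(a,f),b)$ is passed at $f$.*
2. *At the end, for every goal literal $\ell(\bar o)=b$, the test $(\ell,b)$ is passed at $\ell(\bar o)$.*

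*Proof.* Given a model, define the states along the plan by applying its effects. The plan succeeds iff all preconditions and the goal hold in these states.

Suppose that the tests are passed, and let $M$ be consistent. Let $z$ be a slot of $\ell$ with $pre_M(z)=b$. By (C1) and (C3), every slot of $\ell$ with effect $1-b$ is a threat of $(z,b)$. By (C2), it follows that $(z,b)$ is a precondition test. For a goal test, every slot of $\ell$ with effect $1-b$ is a threat by (C1).

In both cases, no slot in $U$ writes $1-b$. If the history has no threat and $I(f)=b$, the value of $f$ remains $b$. If $U$ contains a $b$-clause, one of its slots writes $b$ by (C2), and this value persists. So all preconditions and the goal hold in $M$.

Conversely, suppose that a required test $\rho$, on $\ell$ with value $b$, is not passed at $f$. Define $M$ as follows.

- Every threat of $\rho$ has effect $1-b$.
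- Every slot of $\ell$ in $\mathit{Eff}_b\setminus U$ has effect $b$.
- For $e\in\{0,1\}$, every slot of another lifted fluent in $\mathit{Eff}_e$ has effect $e$.
- If $\rho=(z,b)$ is a precondition test, then $pre_M(z)=b$.

All other values are $*$. Condition (C1) is immediate. For (C2), no $b$-clause of $\ell$ is contained in $U$, and the threats intersect every $(1-b)$-clause of $\ell$. For goal tests and for other fluents, we use the fact that clauses are nonempty, since $M^*$ is consistent.

For (C3), only $z$ can have a precondition. Suppose that $z$ meets $y$. Then $y$ is a slot of $\ell$ and is not a threat. The view in which they meet starts with $b$ and therefore ends with $1-b$, so $y\notin\mathit{Eff}_b$. Hence $\mathit{eff}_M(y)=*$, and $M$ is consistent.

In $M$, the fluent $f$ has value $1-b$ after the last threat, or initially if there is none. No slot in $U$ writes $b$. So the precondition or goal literal checked by $\rho$ fails, and the plan is not robust. □

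**Theorem 6.2.** *After removing inference actions, the plans of the CT-SAM model are exactly the robust sequential plans. In particular, CT-SAM enables solving a problem iff the problem has a robust plan.*

*Proof.* Fix a test $\rho$ with value $b$ and a grounding $f=\ell(\bar o)$. By lines 7 and 8, for each slot $y\in\mathit{Eff}_b$ of $\ell$, the fluent $Seen_{\rho,y}(\bar o)$ is true exactly when $y\in U$.

The fluent $Ok_\rho(\bar o)$ is set initially or by an inference action, and in both cases the test is passed. A passed test remains passed until a threat occurs, and a threat deletes $Ok_\rho(\bar o)$. So whenever $Ok_\rho(\bar o)$ is true, the test is passed.

Conversely, suppose that the test is passed. Then either $Ok_\rho(\bar o)$ has been true from the start, or an inference action that adds it is applicable. Inference actions delete nothing, so we can insert all the required ones before each step and at the end. Lemma 6.1 gives the first claim, and Observation 1 gives the second. □

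#### 6.1.2 Runtime and Sample Complexity

**Theorem 6.3.** *CT-SAM runs in time polynomial in the number of slots and the size of its input. On every training set, it enables solving every problem solved by any learner whose plans are guaranteed to succeed in $M^*$.*

*Proof.* With $S$ slots and $N_F$ lifted fluents, there are at most $S+2N_F$ tests. Each contributes at most $S+1$ lifted fluents and at most one inference action per clause. There is at most one clause per observed change of a fluent. All these objects are computed by scanning the views and pairs of their members. This proves the first claim.

Any consistent model could be $M^*$, so a plan with such a guarantee is robust. The second claim follows from Theorem 6.2. □

Consequently, on every distribution, CT-SAM needs no more trajectories than any learner with this guarantee. On the distribution of Theorem 5.5, it solves all problems after one trajectory, with a model whose size does not depend on $k$.

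## 7 Discussion: Beyond Link Domains

Theorem 4.2 holds in arbitrary domains, but its converse does not. In Example 2.2, a ring of four has the same views as the observed ring of three. It is therefore safe, although it does not cover that ring. General domains can thus have further safe LMAs.

The lower bounds do not rely on the non-interference condition (V3). The necessity argument in Theorem 4.4 uses only (V1), (V2) and the rule that an agent performs one action at a time. They do rely on LMAs being conjunctive and using the domain's own fluents.

CT-SAM avoids the lower bounds by changing the fluents. It guarantees that every action is applicable and that the goal is reached, but it does not predict each intermediate state in full. Our analysis is theoretical. We have not measured how often nontrivial coverings arise in benchmarks, or how the additional fluents affect search time.

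## 8 Conclusion and Future Work

We studied which LMAs a safe multi-agent learner needs. Coverings of an observation give safe LMAs, and in link domains the necessary LMAs correspond exactly to the connected coverings. As a result, completeness is undecidable, and macro models can require factorially many LMAs or uncomputably large teams. CT-SAM captures all robust sequential plans with a model of polynomial size.

Future work includes identifying syntactic restrictions under which finite complete macro models exist, and evaluating CT-SAM experimentally. Another direction is to extend clause tracking to conflicting and collaborative actions, for which Observation 1 fails.
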